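# Limits of background estimation in epidemic changepoint models with nuisance changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors of epidemic changes measure segments against a background level, which often has to be estimated from the same series. We determine how accurately this can be done when the noise is Gaussian with known variance, the segment heights are arbitrary, and only durations are constrained. For segments of length at most $l$, separated by at least $g$ points, we find the minimax error as a function of $l$, $g$ and the sample size $n$, provided $g\le n$ and $g/l$ exceeds an absolute constant. It has order $n^{-1/6}$ for fixed $l$ and $g$, and is parametric exactly when $g\gtrsim\sqrt{nl}$.

We then add nuisance processes made of longer segments. With $r$ superimposed processes, fixed length bounds and a fixed, sufficiently large gap, the minimax error has order $n^{-1/(4r+2)}$. A single nuisance process therefore slows the best possible rate from $n^{-1/6}$ to $n^{-1/10}$.

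## 1 Introduction

An epidemic change is a temporary departure of a series from its background level (Levin and Kline, 1985). When that level is unknown, it may be replaced by a robust estimate (Fisch et al., 2018) or optimised together with the segmentation (Zhao and Yau, 2019). Juodakis and Marsland (2020) estimate it during a pass over the data. They use this estimate to build a two-level detector, in which short signals are told apart from longer nuisance changes by duration.

Their Theorem 1 states that, when the segment means do not average to the background, the estimate reaches a neighbourhood of the true level whose radius shrinks as the gaps between segments grow. Their consistency analysis uses a nearly parametric error bound, but assumes that every segment is strong enough to be detected. This leaves three questions for segments of arbitrary strength. Is a residual error unavoidable at a fixed gap? How long must the gaps be for parametric accuracy? What does the nuisance process cost?

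Our goal is to answer these questions for all estimators at once, in the Gaussian change-in-mean model. Section 2 reviews earlier work. Section 3 treats a single process with gaps longer than a constant multiple of the segments, and Section 4 adds nuisance processes. The proofs are in the appendices.

## 2 Background

Ignoring time order turns the problem into location estimation under mean-shift contamination (Cai and Jin, 2010; Carpentier et al., 2021; Diakonikolas et al., 2026). Its sharp Gaussian solution is due to Kotekal and Gao (2025). Suppose all but at most $k\le N/4$ of $N$ independent unit-variance Gaussian variables share a mean, and $N$ is large. Then the minimax error for this mean, at a fixed confidence level, has order

$$N^{-1/2}+\frac{k}{N\sqrt{\log(e+k^2/N)}}.\tag{1}$$

With fixed segment lengths and gaps, a positive fraction of the data may be shifted, and (1) gives only $(\log n)^{-1/2}$. We show that duration constraints make the rate polynomial.

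Our exponent $1/(4r+2)$ also occurs in estimating a mixing distribution with $r+1$ atoms (Heinrich and Kahn, 2018). That result does not apply here, since our series may have order $n$ distinct means, and independently drawn means violate the gap constraint.

Moment matching is a standard route to lower bounds for weak signals in independent samples (e.g. Bandeira et al., 2020). For dependent data, Abraham et al. (2023) bound divergences between two-state hidden Markov models, and Abraham et al. (2025) study recovery of a repeated signal at separated positions. Our examples also draw on the hard-core process of Shearer (1985), the sign property of its logarithmic series (Scott and Sokal, 2005), and the principle that prescribed correlations can be realised at low density (Kuna et al., 2007). We prove the versions that we need.

## 3 Estimation of the background parameter under a single process

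We observe

$$x_t=\theta_0+a_t+z_t,\qquad t=1,\dots,n,\tag{2}$$

with independent $z_t\sim\mathcal N(0,1)$. The sequence $(a_t)_{t\in\mathbb Z}$ is zero outside a collection of segments and constant on each. Segments have at most $l$ points, and at least $g$ points lie between successive segments. Their number, positions and heights are arbitrary. The bounds $l$ and $g$ are known.

Let $\epsilon_1(n)$ be the infimum of those $\epsilon$ for which some estimator satisfies $P(|\hat\theta-\theta_0|>\epsilon)\le1/4$ for all $\theta_0$ and $a$. If $g\le l$, then $\theta_0$ is not identifiable, because the mean can alternate between two values every $l$ points.

**Theorem 1.** *There is an absolute constant $C_0$ such that, whenever $C_0l\le g\le n$,*

$$\epsilon_1(n)\asymp\frac1{\sqrt n}+\min\left\{\frac{\sqrt l}{g\sqrt{\log(e+nl/g^2)}},\ \frac1{\sqrt g}\Big(\frac ln\Big)^{1/6}\right\},$$

*with absolute implied constants.*

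Writing $g_*=(nl^2)^{1/3}/\log(n/l)$, there are three regimes.

| Gap | Minimax error |
|---|---|
| $g\lesssim g_*$ | $g^{-1/2}(l/n)^{1/6}$ |
| $g_*\lesssim g\lesssim\sqrt{nl}$ | $\sqrt l\,/\big(g\sqrt{\log(e+nl/g^2)}\big)$ |
| $g\gtrsim\sqrt{nl}$ | $n^{-1/2}$ |

Thus no residual error is forced at a fixed gap $g\ge C_0l$, although convergence is slow. Time order improves on (1) only in the first regime.

The proof is in Appendix A. Nearby, non-adjacent windows cannot both be shifted, which gives a quadratic equation for $\exp(\mathrm i\sqrt l\,\theta_0)$. The difficulty is in choosing between its two roots. The lower bound constructs a series that is hard to distinguish from its own negative.

## 4 Estimation in the presence of nuisance processes

### 4.1 Problem setup

Fix integers $0=l_0<l_1<\dots<l_r$ and $g\ge1$. In (2), now let $a=a^{(1)}+\dots+a^{(r)}$. Each level $a^{(q)}$ is an epidemic process as before, with segment lengths in $(l_{q-1},l_q]$ and gaps of at least $g$. Define $\epsilon_r(n)$ as in Section 3.

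For $r=2$ the levels are signal and nuisance. Juodakis and Marsland further require each signal to lie strictly inside a nuisance segment or outside all of them.

### 4.2 Optimal rate

**Theorem 2.** *There are constants $c,C>0$, depending only on $r,l_1,\dots,l_r,g$, such that:*

1. *$\epsilon_r(n)\ge c\,n^{-1/(4r+2)}$ for all $n$.*
2. *If $g\ge8r(r+1)l_r$, then $\epsilon_r(n)\le C\,n^{-1/(4r+2)}$ for all sufficiently large $n$.*
3. *If $r=2$ and $l_2\ge2l_1$, part 1 remains true when signal and nuisance segments are required to be disjoint.*

By parts 2 and 3, the rate under their containment condition is exactly $n^{-1/10}$ when $l_2\ge2l_1$ and $g\ge48l_2$.

Part 2 is proved in Appendix B. It uses the fact that one of any $r+1$ suitably spaced points must be background. Parts 1 and 3 rest on the following example.

**Proposition 1.** *For any $r,l_1,\dots,l_r,g$ there are $m>0$ and a bounded random sequence $a$ in the $r$-level model such that all joint moments of $a-m$ of odd order below $2r$ vanish. On consecutive blocks of a fixed length, $a$ has the form $\Phi(\xi_i,\xi_{i+1})$ with $\xi_i$ iid. If $r=2$ and $l_2\ge2l_1$, all its segments can be taken disjoint.*

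The mean sequences $A(a-m)$ and $-A(a-m)$ then have backgrounds $2Am$ apart, but the same joint moments up to order $2r$. Appendix C constructs $a$ and shows that the two resulting series are hard to distinguish when $nA^{4r+2}$ is small.

## 5 Discussion

With sufficiently long fixed gaps, the sample size needed for background accuracy $\epsilon$ has order $\epsilon^{-6}$ under signals alone. Each further level multiplies it by $\epsilon^{-4}$. The hard cases contain many weak segments, so they do not contradict consistency results that assume a minimum signal strength.

We have not determined the dependence on the durations when $r\ge2$, and the constant in our lower bound for that case is very small. Unknown noise variance, and gaps only slightly longer than the segments, are also not covered by our upper bounds.

## References

Abraham, K., Balanov, A., Bendory, T. and Esteve-Yagüe, C. (2025) Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.

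Abraham, K., Gassiat, E. and Naulet, Z. (2023) Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inf. Theory*, 69.

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020) Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2.

Birkhoff, G. (1957) Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85.

Cai, T. T. and Jin, J. (2010) Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021) Estimating minimum effect with outlier selection. *Ann. Statist.*, 49.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026) Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Fisch, A., Eckley, I. and Fearnhead, P. (2018) A linear time method for the detection of point and collective anomalies. arXiv:1806.01947.

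Heinrich, P. and Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46.

Juodakis, J. and Marsland, S. (2020) Epidemic changepoint detection in the presence of nuisance changes. arXiv:2008.08240.

Kotekal, S. and Gao, C. (2025) Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inf. Theory*, 71; arXiv:2401.06350.

Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007) Realizability of point processes. *J. Stat. Phys.*, 129.

Levin, B. and Kline, J. (1985) The cusum test of homogeneity with an application in spontaneous abortion epidemiology. *Stat. Med.*, 4.

Nelson, E. (1973) The free Markoff field. *J. Funct. Anal.*, 12.

Scott, A. D. and Sokal, A. D. (2005) The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118.

Shearer, J. B. (1985) On a problem of Spencer. *Combinatorica*, 5.

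Zhao, Z. and Yau, C. Y. (2019) Alternating pruned dynamic programming for multiple epidemic change-point estimation. arXiv:1907.06810.

## A Proof of Theorem 1 (Single process)

Two standard facts are used throughout the appendices.

**(M)** If at most $N/8$ of $N$ independent unit-variance Gaussian variables have mean other than $\vartheta$, their median is within 1 of $\vartheta$ with probability at least $1-2e^{-cN}$. This follows from Hoeffding's inequality.

**(T)** Suppose two priors on the model have backgrounds $\delta$ and $-\delta$, and the Kullback–Leibler divergence between their data laws is at most $1/8$. Then the minimax error is at least $\delta$. Indeed, Pinsker's inequality bounds the total variation by $1/4$, while a smaller error would force it to be at least $1/2$.

Cut time into cells of $l$ points, and let $Y_j$ be $l^{-1/2}$ times the sum of the data in cell $j$. These variables are independent, have unit variance, and have background mean $\vartheta=\sqrt l\,\theta_0$.

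### A.1 Upper bound

At most $2n/g$ segments meet the data, and each meets at most two of the $N=\lfloor n/l\rfloor$ cells. Applying (1) gives the bound with the first entry of the minimum.

For the second entry, put $M=\lfloor g/(2l)\rfloor$ and $k=\lfloor N/(2M)\rfloor\asymp n/g$. That entry has order $l^{-1/2}M^{-2/3}k^{-1/6}$. If $k<M^2$, it is at least a constant times the first, so assume $k\ge M^2$.

Form $k$ groups of $M$ successive even-numbered cells. A group spans fewer than $g$ points, so it contains at most one shifted cell. Put $W_j=e^{1/2+\mathrm iY_j}$, $\zeta_0=e^{\mathrm i\vartheta}$ and $b_j=\mathbb EW_j-\zeta_0$. Let bars denote averages over the $kM$ cells, and define

$$\begin{aligned}Q(\zeta)&=\frac1{kM(M-1)}\sum_{\text{groups}}\sum_{j\ne j'}(W_j-\zeta)(W_{j'}-\zeta)\\&=Q(\zeta_0)+2(\zeta_0-\zeta)(\bar W-\zeta_0)+(\zeta_0-\zeta)^2.\end{aligned}$$

With $e_j=W_j-\mathbb EW_j$, a group's sum at $\zeta_0$ is $\sum_{j\ne j'}(e_je_{j'}+2b_je_{j'})$. It has mean zero and second absolute moment $O(M^2)$. So with probability at least $0.9$,

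$$|Q(\zeta_0)|\lesssim M^{-1}k^{-1/2},\qquad|\bar W-\mathbb E\bar W|\lesssim(kM)^{-1/2}.\tag{3}$$

Also $\mathbb EQ(\zeta)=(\zeta-\zeta_0)(\zeta-\zeta_1)$, where $\zeta_1=\zeta_0+2\bar b$.

Since $|\zeta_0+b_j|=1$, and at most a fraction $1/M$ of the $b_j$ are non-zero, Cauchy–Schwarz gives

$$1-|\zeta_1|^2=2\,\overline{|b|^2}-4|\bar b|^2\ge(2M-4)|\bar b|^2\ge M|\bar b|^2.$$

Let $|\zeta|=1$ and $d=|\zeta-\zeta_0|$. If $|\bar b|\le d/4$, then $|\zeta-\zeta_1|\ge d/2$. Otherwise $|\zeta-\zeta_1|\ge1-|\zeta_1|\ge Md^2/32$. Hence $|\mathbb EQ(\zeta)|\gtrsim\min(d^2,Md^3)$.

Let $\hat\zeta$ minimise $|Q|$ on the unit circle, and take $d=|\hat\zeta-\zeta_0|$. As $|Q(\hat\zeta)|\le|Q(\zeta_0)|$, on the event (3) we have

$$\min(d^2,Md^3)\lesssim M^{-1}k^{-1/2}+d(kM)^{-1/2}.$$

Therefore $d\lesssim M^{-1/2}k^{-1/4}+M^{-2/3}k^{-1/6}\lesssim M^{-2/3}k^{-1/6}$.

Estimate $\vartheta$ by the argument of $\hat\zeta$ nearest the median of the $Y_j$. For large $C_0$, (M) shows that the error is $O(d)$ with probability at least $3/4$. Dividing by $\sqrt l$ gives the claim.

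### A.2 Lower bound

The term $n^{-1/2}$ comes from the case $a=0$. For the other term, redefine $M=\lceil g/l\rceil$. Group the cells into blocks of $B=4M$ cells, each made of four quarters. We may extend the data to $k=\lceil n/(Bl)\rceil\asymp n/g$ whole blocks. Our means will be constant on cells, so the $Y_j$ are sufficient. Let $0<A\le1$ and $\eta=A/\sqrt B$.

**A norm.** For a series $F=\sum c_\alpha\lambda^\alpha$, put $\|F\|_s^2=\sum s^{|\alpha|}\alpha!\,c_\alpha^2$ and $\mathcal HF=\sum c_\alpha\mathrm{He}_\alpha$, where $\mathrm{He}_\alpha$ are the Hermite polynomials. If $F=\mathbb Ee^{\langle\lambda,\mu\rangle}$, then $\mathcal HF$ is the likelihood ratio of $\mu+\mathcal N(0,I)$ against $\mathcal N(0,I)$. With $L^p$ norms taken under the latter law,

$$\|\mathcal HF\|_{L^8}\le\|F\|_7,\qquad\|FF'\|_7\le\|F\|_{14}\|F'\|_{14}.\tag{4}$$

The first inequality is Gaussian hypercontractivity (Nelson, 1973). The second follows from Cauchy–Schwarz and $\sum_\beta\binom\alpha\beta=2^{|\alpha|}$.

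**The heights.** We match Fourier transforms near zero, as do Cai and Jin (2010), and add a damping factor. Fix a real, odd Schwartz function $\kappa$ with $\hat\kappa(\omega)=\int e^{\mathrm i\omega u}\kappa(u)\,du=\mathrm i\omega$ on $[-1,1]$. Put

$$\rho(u)=A^{-1}\kappa(u/A)e^{-8u^2},\qquad c_0=1\Big/\int|\kappa|.$$

Let $h$ have density $c_0(|\rho|-\rho)$, with the remaining mass at zero. We claim that

$$\chi(\lambda):=\mathbb Ee^{\lambda h}-1=-c_0A\lambda+\chi_e+\chi_o,\qquad\|\chi_e\|_{14}\lesssim A^2,\quad\|\chi_o\|_{14}\lesssim e^{-c/A^2},\tag{5}$$

with $\chi_e$ even and $\chi_o$ odd.

The even part is $c_0\int(\cosh\lambda u-1)|\rho(u)|\,du$, and $\|\cosh\lambda u-1\|_{14}\le14u^2e^{7u^2}$. This gives the first bound. For the second, let $f_j(u)=u^je^{-8u^2}$. Then

$$\int u^j\rho(u)\,du=\frac1{2\pi}\int\hat f_j(-\omega)\hat\kappa(A\omega)\,d\omega.$$

Replacing $\hat\kappa(A\omega)$ by $\mathrm iA\omega$ gives $Af_j'(0)=A\mathbf 1_{j=1}$, and changes the integrand only where $|\omega|>1/A$. Cramér's inequality $|\mathrm{He}_j(x)|\lesssim\sqrt{j!}\,e^{x^2/4}$ gives $|\hat f_j(\omega)|\lesssim4^{-j}\sqrt{j!}\,e^{-\omega^2/64}$. The change is thus $O(4^{-j}\sqrt{j!}\,e^{-c/A^2})$. Since $14<16$, (5) follows.

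**The positions.** Let $\xi_i$ be iid uniform signs. In block $i$, choose a uniform cell in quarter $(5+2\xi_i+\xi_{i+1})/2$ and shift its $Y_j$ by an independent copy of $h$. Quarter 4 is never followed by quarter 1, so the gap constraint holds. Take the background $\vartheta=\delta:=c_0A/B$. Let $P$ be the resulting law of $Y$, and $P'$ the law of $-Y$, whose background is $-\delta$.

Write the likelihood ratio of one block, given $(\xi_i,\xi_{i+1})=(\xi,\xi')$, as

$$\ell_{\xi\xi'}=\ell_0+\xi\ell_1+\xi'\ell_2+\xi\xi'\ell_3.$$

Its counterpart under $P'$ is given by $\ell'(Y)=\ell(-Y)$. We claim that, in $L^8$,

$$\|\ell_{\xi\xi'}-1\|\lesssim\eta,\qquad\|\ell_{\xi\xi'}+\ell'_{\xi\xi'}-2\|\lesssim A\eta,\qquad\|\ell_0-\ell_0'\|\lesssim A\eta^2+\frac{e^{-c/A^2}}{\sqrt B}.\tag{6}$$

Put $y=\sum_{j\le B}\lambda_j$, so that $\|(\delta y)^j\|_s^2=j!(sc_0^2\eta^2)^j$. Given the quarter $J$, the block means have generating function

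$$e^{\delta y}\Big(1+\frac1M\sum_{j\in J}\chi(\lambda_j)\Big)=1+\delta y+\frac1M\sum_{j\in J}\chi(\lambda_j)+R.$$

Series without constant term in different variables are orthogonal, so averaging $M$ copies divides the norm by $\sqrt M$. By (4) and (5), $\|R\|_7\lesssim\eta^2\le A\eta$. This gives the first bound in (6), and taking even parts gives the second.

After averaging over $J$, the odd part of the generating function is

$$(\sinh\delta y-\delta y\cosh\delta y)+\frac{\sinh\delta y}B\sum_{j\le B}\chi_e(\lambda_j)+\frac{\cosh\delta y}B\sum_{j\le B}\chi_o(\lambda_j).$$

Its three terms have norms $O(\eta^3)$, $O(A\eta^2)$ and $O(e^{-c/A^2}/\sqrt B)$, which gives the third bound.

**The divergence.** Over the eight functions $\ell\in\{\ell_{\xi\xi'},\ell'_{\xi\xi'}\}$, let $\Delta=\max|\ell-1|$ and $H=\max\{\ell,1/\ell\}$. Jensen's inequality gives $1/\ell\le\exp(-\langle\mathbb E\mu,Y\rangle+\mathbb E|\mu|^2/2)$, where the vector $\mu$ of block means has $\mathbb E|\mu|^2\lesssim1$. Thus $\|H\|_{L^8}\lesssim1$ and $\|\Delta\|_{L^8}\lesssim\eta$.

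Let $m_i$ and $m_i'$ be the means of $\xi_i$ given the earlier blocks, under $P$ and $P'$. The predictive likelihood ratios of block $i$ are $p_i=\ell_0+m_i\ell_1$ and $p_i'=\ell_0'+m_i'\ell_1'$. They are convex combinations of the eight functions, so they lie in $[1/H,H]$ and within $\Delta$ of 1. We have $m_1=0$ and $m_{i+1}=(\ell_2+m_i\ell_3)/p_i$, whence

$$|m_{i+1}|\le2H\Delta,\qquad|m_{i+1}-\ell_2|\le H\Delta(\Delta+|m_i|).$$

The same bounds hold with primes. Condition on the earlier blocks, and use $p_i\le H$, Hölder's inequality and (6). This gives, uniformly in $i$,

$$\mathbb E_P(m_i^2+m_i'^2)\lesssim\eta^2,\qquad\mathbb E_P(m_i+m_i')^2\lesssim A^2\eta^2+\eta^4\lesssim A^2\eta^2.$$

Now write

$$p_i-p_i'=(\ell_0-\ell_0')+m_i(\ell_1+\ell_1')-(m_i+m_i')\ell_1'.$$

The conditional divergence of block $i$ is at most its chi-square divergence, and so at most $\|H(p_i-p_i')^2\|_{L^1}$. By the chain rule,

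$$\mathrm{KL}(P\|P')\lesssim\frac{kA^6}{B^2}+\frac kBe^{-c/A^2}.$$

This is at most $1/8$ for $A=c_1\min\{(B^2/k)^{1/6},\log^{-1/2}(e+k/B)\}$ with $c_1$ small. By (T), $\epsilon_1(n)\ge c_0A/(B\sqrt l)$, which has the required order. ∎

## B Proof of Theorem 2, part 2 (Upper bound)

Let $L=l_r$ and $n\ge g$. Define

$$D(\vartheta)=\frac1n\sum_{t\le n-rL}\ \prod_{j=0}^r\big(1-e^{1/2}\cos(x_{t+jL}-\vartheta)\big).$$

Let $\hat\theta$ minimise $D$ within distance 1 of the sample median. At most $2rLn/g\le n/(4r+4)$ points are shifted. By (M), with probability tending to one the search interval contains $\theta_0$, and then $|\hat\theta-\theta_0|\le2$.

The factors of a product are independent, with non-negative means $1-\cos(\theta_0+a_{t+jL}-\vartheta)$. Each level shifts at most one of their $r+1$ points, so $\mathbb ED(\theta_0)=0$. At least $n/4$ products involve no shifted point, so

$$\mathbb ED(\vartheta)\ge\tfrac14\big(1-\cos(\vartheta-\theta_0)\big)^{r+1}\gtrsim|\vartheta-\theta_0|^{2r+2}\quad\text{for }|\vartheta-\theta_0|\le2.$$

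The difference $D-\mathbb ED$ is a trigonometric polynomial of degree at most $r+1$. Its coefficients have variance $O(1/n)$, since each product is bounded and shares observations with at most $2r$ others. Its Lipschitz constant is therefore $O(n^{-1/2})$ with probability at least $0.9$. From $D(\hat\theta)\le D(\theta_0)$ we obtain $|\hat\theta-\theta_0|^{2r+2}\lesssim n^{-1/2}|\hat\theta-\theta_0|$, as required. ∎

## C Proof of Proposition 1 and Theorem 2, parts 1 and 3 (Lower bound)

We first cancel the odd moments formally, using complex heights. We then realise the resulting moments by a real random process, and finally bound the divergence.

### C.1 Cancelling the odd moments

**Lemma 1.** *There are complex $u_1,\dots,u_r$, closed under conjugation, whose power sums $\pi_k=\sum_cu_c^k$ satisfy $\pi_1=1$, $\pi_k=0$ for odd $3\le k<2r$, and $(-1)^{k-1}\pi_{2k}>0$ for $1\le k\le r$.*

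*Proof.* Factor the numerator of the diagonal Padé approximant to $e^{2z}$:

$$P(z)=\sum_{j=0}^r\binom rj\frac{(2r-j)!}{(2r)!}(2z)^j=\prod_c(1+u_cz).$$

Then $\pi_1=1$, and comparing coefficients gives $zP''-2(z+r)P'+2rP=0$. So $\psi=P'/P-1=\sum_{j\ge1}d_jz^j$, where $d_j=(-1)^j\pi_{j+1}$, satisfies $z\psi'-2r\psi+z\psi^2=z$. Hence

$$d_1=-\frac1{2r-1},\qquad d_j=\frac1{2r-j}\sum_{i=1}^{j-2}d_id_{j-1-i}\quad(2\le j<2r).$$

By induction, in this range $d_j=0$ for even $j$, and $d_{2k-1}$ has sign $(-1)^k$. ∎

Put $G=2g$. For variables $(\gamma_s)_{s\in\mathbb Z}$, finitely many of them non-zero, let $Z(\gamma)=\sum_T\prod_{s\in T}\gamma_s$. The sum is over sets $T$ whose elements are more than $G$ apart. With a second family of variables $(y_s)$, define coefficients $F$ by

$$\prod_{c=1}^rZ(u_cy+u_c^2\gamma)=\sum_{\alpha,\beta}F(\alpha,\beta)\,y^\alpha\gamma^\beta.\tag{7}$$

Call a finite set of integers *connected* if its successive elements are at most $G$ apart.

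**Lemma 2.** *The coefficients $F$ are real and translation invariant, and:*

- *(a) $F(\alpha,\beta)$ factorises over the connected components of the support of $\alpha+\beta$;*
- *(b) $F(\alpha,\beta)=0$ if $\alpha+\beta$ has total mass above $r$ on some $G+1$ consecutive integers;*
- *(c) $e^{-\sum y_s}\sum_\alpha F(\alpha,\beta)y^\alpha$ has no term of odd degree below $2r-2|\beta|$;*
- *(d) $F(0,\beta)>0$ if $|\beta|\le r$.*

*Proof.* Reality, invariance, (a) and (b) follow directly from (7).

Let $K_k$ be the degree-$k$ part of $\log Z$. Give $y$ weight 1 and $\gamma$ weight 2. In the logarithm of (7), each term of weight $k$ carries the factor $\pi_k$, and the weight-one part is $\sum y_s$. After subtracting this part, Lemma 1 leaves no odd weight below $2r$. Exponentiating proves (c).

For (d), let $Z_s$ be $Z(-\gamma)$ restricted to indices at most $s$. Then $Z_s=Z_{s-1}-\gamma_sZ_{s-G-1}$, so $R_s=Z_{s-1}/Z_s$ satisfies

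$$R_s=(1-\gamma_sR_{s-1}\cdots R_{s-G})^{-1}.$$

By induction, $R_s$ and $\log R_s$ have non-negative coefficients. So does $\sum_s\log R_s=\sum_k(-1)^{k-1}K_k(\gamma)$, and hence so does $\pi_{2k}K_k$ for $k\le r$. At $y=0$, (7) equals $\exp\sum_k\pi_{2k}K_k(\gamma)$. Therefore $F(0,\beta)\ge\pi_2^{|\beta|}/\beta!>0$. ∎

### C.2 Proof of Proposition 1

Cut time into cells of length $w=\operatorname{lcm}(l_1,\dots,l_r)$. A *slot* is a pair $v=(s,q)$ of a cell and a level. Give each slot an independent height $h_v$, uniform on $[-1,1]$. Give it also an independent interval $I_v$, uniform among the $w/l_q$ intervals of length $l_q$ that tile its cell. We will choose a random set of *active* slots, independently of the intervals, and put

$$a=\sum_{v\text{ active}}h_v\mathbf 1_{I_v}.$$

Call a set of slots *admissible* if no two of the same level are within $g$ cells of each other. An admissible active set gives a sequence in the model. The *footprint* of a set $V$ of slots is its set of cells, and $V$ is connected if its footprint is. Let $\bar V$ be the multi-index counting its slots in each cell. Every slot belongs to the same number $D$ of connected sets of size at most $2r$. Put $\tau=2^{-D}$.

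For finitely supported $(\lambda_t)$, let $y_s$ be the sum of $\lambda_t$ over cell $s$. Define

$$\Lambda_{v,k}=\mathbb E\Big(\sum_{t\in I_v}\lambda_t\Big)^k,\qquad X_v=\sum_{k\ge1}\frac{h_v^k}{k!}\Lambda_{v,k},\qquad\Gamma_v=\mathbb EX_v.$$

Then $\Lambda_{(s,q),1}=(l_q/w)y_s$, and $\Gamma_v$ is even with no constant term. Write $\equiv$ for equality of all terms of degree below $2r$ in $\lambda$.

**Step 1: the target.** For $m>0$, define

$$\mathcal M=\sum_{W\text{ admissible}}\ \sum_{\alpha:\,|\alpha|+2|W|<2r}\frac{F(\alpha,\bar W)}{F(0,\bar W)}(my)^\alpha\prod_{v\in W}(\tau\Gamma_v).\tag{8}$$

The denominators are non-zero by Lemma 2(d). By Lemma 2(c), $e^{-m\sum\lambda_t}\mathcal M$ has no odd term of degree below $2r$. It therefore suffices to arrange that $\mathbb Ee^{\langle\lambda,a\rangle}\equiv\mathcal M$.

**Step 2: correlation functions.** For admissible $V$ with $|V|\le2r$, we find polynomials $\phi_V$ in $(h_v)_{v\in V}$ such that

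$$\mathcal M\equiv\sum_V\tau^{|V|}\,\mathbb E\Big[\phi_V\prod_{v\in V}X_v\Big].\tag{9}$$

They will be translation invariant, factorise over connected components, and satisfy $\phi_V=1+O(m)$ uniformly as $m\to0$.

Group the terms of (8) by the support of $\alpha+\bar W$, and those on the right of (9) by footprint. Up to $\equiv$, both factorise over connected components, the former by Lemma 2(a). So we only need to match the terms for each connected footprint $T$, and then extend $\phi$ multiplicatively. The choice $\phi_V=1$ matches the terms with $\alpha=0$.

Consider a non-zero term with $\alpha\ne0$. Add to $W$, one at a time, $\alpha_s$ slots in each cell $s$. By Lemma 2(b), at most $r-1$ slots are already present within $g$ cells of $s$, so some level is free. This gives an admissible $V\supset W$ with footprint $T$, and $y^\alpha$ is a constant multiple of $\prod_{v\in V\setminus W}\Lambda_{v,1}$. Up to $\equiv$, the term is thus a linear combination, with coefficients $O(m)$, of products

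$$\prod_{v\in V}\Lambda_{v,k_v},\qquad1\le k_v<2r.\tag{10}$$

Choose polynomials $\sigma_k$ with $\mathbb E[\sigma_k(h_v)h_v^j]=k!\,\mathbf 1_{j=k}$ for $1\le j,k<2r$. They exist because the monomials are linearly independent in $L^2[-1,1]$. Up to $\equiv$, (10) equals $\mathbb E\prod_v\sigma_{k_v}(h_v)X_v$. It is therefore matched by adding an $O(m)$ multiple of $\prod_v\sigma_{k_v}(h_v)$ to $\phi_V$. There are finitely many terms up to translation, and we make the same choices for all translates. This proves (9).

**Step 3: the active set.** For connected admissible $V$ with $|V|\le2r$, define $\omega_V$ recursively by $\phi_V=\prod_{C\subseteq V}\omega_C$, the product being over non-empty connected $C$. Fix $m>0$ so small that all these $\omega_C$ lie in $(0,2)$ for all heights. Put $\omega_C=0$ for connected inadmissible $C$, and $\phi_V=0$ for inadmissible $V$. The product formula then holds for every $V$ with $|V|\le2r$.

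Given the heights, draw independently for each connected $C$ with $|C|\le2r$ a vector of bits $(b_{C,v})_{v\in C}$, with probabilities

$$2^{-|C|}\big(1+(\omega_C-1)(-1)^{\text{number of zeros}}\big).$$

Every proper subvector is uniform, and the all-ones vector has probability $2^{-|C|}\omega_C$. Declare a slot active if all its $D$ bits equal one. Then, for $|V|\le2r$,

$$P(\text{all slots of }V\text{ are active}\mid h)=\tau^{|V|}\phi_V.$$

In particular, no inadmissible pair is active, almost surely. Expanding

$$\mathbb Ee^{\langle\lambda,a\rangle}=\mathbb E\prod_v\big(1+\mathbf 1_{\{v\text{ active}\}}X_v\big)$$

and using (9) gives $\mathbb Ee^{\langle\lambda,a\rangle}\equiv\mathcal M$.

Generate the bits for $C$ from a uniform variable attached to its leftmost cell. The values of $a$ on a cell then depend only on iid variables attached to cells within distance $R=2rG$. Let $\xi_i$ collect the variables on cells $[2Ri-R,2Ri+R)$. On the cells $[2Ri,2Ri+2R)$, the sequence $a$ is a fixed function of $(\xi_i,\xi_{i+1})$. Also $|a_t|\le r$.

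**Step 4: disjoint segments for $r=2$.** Use the lengths $l_1$ and $2l_1$, with $w=2l_1$. Declare two slots in the same cell inadmissible as well. Only the reduction to (10) needs to be checked again, and only when $\alpha+\bar W$ repeats a cell $s$.

In that case Lemma 2(b) forces $T=\{s\}$. Up to $\equiv$, the term is a multiple of $y_s^2$ or of $y_s\Lambda_{(s,q),2}$. If $\lambda'$ and $\lambda''$ are the sums of $\lambda$ over the two halves of the cell, then $\Lambda_{(s,1),k}=(\lambda'^k+\lambda''^k)/2$ and $\Lambda_{(s,2),k}=y_s^k$. Hence

$$y_s^2=\Lambda_{(s,2),2},\qquad y_s\Lambda_{(s,2),2}=\Lambda_{(s,2),3},\qquad y_s\Lambda_{(s,1),2}=\tfrac16\Lambda_{(s,2),3}+\tfrac23\Lambda_{(s,1),3}.$$

Each term on the right has the form (10) with a single slot. The construction now places at most one segment in each cell. ∎

### C.3 From moments to divergence

**Lemma 3.** *Let $S_i=\Phi(\xi_i,\xi_{i+1})$ be bounded random vectors, with $\xi_i$ iid, whose joint moments of odd order below $2r$ vanish. Let $P_A$ be the law of $(AS_i+Z_i)_{i\le k}$, with independent standard Gaussian vectors $Z_i$. Then*

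$$\mathrm{KL}(P_A\|P_{-A})\le CkA^{4r+2}\qquad(0<A\le1),$$

*where $C$ does not depend on $k$ or $A$.*

*Proof.* Write $x_i$ for the observed vectors. The log-likelihood ratio of $x_j,\dots,x_i$ against pure noise is

$$L_{j,i}(A)=\log\mathbb E\prod_{s=j}^iK_s(\xi_s,\xi_{s+1}),\qquad K_s=\exp\big(A\langle\Phi,x_s\rangle-A^2|\Phi|^2/2\big).$$

Here $|\log K_s|\le\eta_s:=C|A|(1+|x_s|)$. Fix $i$, and put

$$j=\max(1,i-2r),\qquad U=1+\sum_{s=\max(1,j-1)}^i|x_s|.$$

We first discard the distant past. Suppose $j>1$. For $s\ge j$, let $f_s$ and $f_s'$ be the densities of $\xi_s$, relative to its prior, given $x_1,\dots,x_{s-1}$ and given $x_j,\dots,x_{s-1}$. The oscillation of $\log(f_j/f_j')$ is at most $2\eta_{j-1}$.

Both densities are updated by integrating against $K_s$ and normalising. By Birkhoff's (1957) contraction theorem, a kernel with $|\log K_s|\le\eta_s$ multiplies this oscillation by at most $\tanh\eta_s\le\eta_s$. As both densities integrate to one, $|\log(f_i/f_i')|\le2\prod_{s=j-1}^{i-1}\eta_s$. Integrating against $K_i$ gives

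$$\big|(L_{1,i}-L_{1,i-1})-(L_{j,i}-L_{j,i-1})\big|\le C(|A|U)^{2r+1}.\tag{11}$$

This is trivial if $j=1$.

Next, with $S=(S_j,\dots,S_i)$,

$$e^{L_{j,i}(A)}=\sum_\alpha A^{|\alpha|}\,\mathbb E[S^\alpha]\,\mathrm{He}_\alpha(x_j,\dots,x_i)/\alpha!.$$

This series has no odd power of $A$ below $2r+1$, so neither has its logarithm. The derivatives of $L_{j,i}$ are polynomials in posterior moments of $\sum_s(\langle S_s,x_s\rangle-A|S_s|^2)$ and $\sum_s|S_s|^2$. On $[-1,1]$, the derivative of order $2r+1$ is thus $O(U^{2r+1})$. Taylor's theorem gives

$$|L_{j,i}(A)-L_{j,i}(-A)|\le C(AU)^{2r+1},$$

and likewise for $L_{j,i-1}$.

Together with (11) at $\pm A$, this shows that the predictive densities $p,p'$ of $x_i$ under $P_A,P_{-A}$ satisfy $|\log(p/p')|\le C(AU)^{2r+1}$. Finally,

$$\mathrm{KL}(p\|p')\le\int(p-p')\log\frac p{p'}\le\int(p+p')\log^2\frac p{p'}.$$

Both $p$ and $p'$, and the law of the past, are Gaussian mixtures with bounded means. So the relevant moments of $U$ are bounded, and the expected conditional divergence is $O(A^{4r+2})$. The chain rule completes the proof. ∎

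To prove parts 1 and 3 of Theorem 2, apply Lemma 3 to the blocks of $a-m$, with $a$ from Proposition 1 and $k\le n$ blocks covering the data. The means $\pm A(a-m)$ belong to the model and have backgrounds $\mp Am$. For $A=c\,n^{-1/(4r+2)}$ with $c$ small, the divergence is at most $1/8$. By (T), the minimax error is at least $cm\,n^{-1/(4r+2)}$. ∎
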